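\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Correction and a Short Proof of the\\ Layerwise Curvature Bound for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized curvature of a model is the ratio of its Hessian norm to its gradient norm. The main theorem of Srinivas, Matoba, Lakkaraju and Fleuret (2022) bounds this ratio using only the widths, slopes and curvatures of the layers, by an argument based on tensor unfoldings.

That theorem cannot be proved at its stated strength, because it is false: a softplus network with two hidden units violates it by an arbitrarily large factor. We prove two corrected forms, both from one application of the product rule. The first holds for all smooth layers and replaces the widths by factors that measure cancellation in the gradient. The second recovers the published data-free bound, with the widths removed, for softplus networks in which all paths from a given input have the same sign.

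We also show that these corrections are forced. The first bound is attained for every choice of layer slopes and curvatures, and the published bound fails on every sign pattern that the second excludes.
\end{abstract}

\section{Introduction}

Gradient-based explanations and local robustness arguments both rely on the gradient of a model changing slowly with its input. This rate of change is costly to evaluate, so one would like to control it through quantities attached to single layers. For the Hessian norm, the chain rule makes this possible \cite{singla,roulet,entesari}.

Srinivas et al.\ \cite{srinivas} ask for more. They divide the Hessian norm by the gradient norm, and their Theorem~1 asserts that this \emph{normalized curvature} also has a layerwise bound, valid at every input. But can the layers control a quotient? Their norms bound the gradient from above, whereas a denominator must be bounded from below. In a chain of scalar functions the slopes multiply exactly and no difficulty arises. Once a layer has two units, their contributions to the gradient can cancel while their contributions to the Hessian add.

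This cancellation makes the theorem false, so we do not prove it as printed. We instead determine what is true and prove that by elementary means. Our contributions are the following.

\begin{enumerate}
\item In \S\ref{sec:false} we refute the theorem, in both its pointwise and its data-free form, and identify the invalid step in its proof.
\item In \S\ref{sec:bound} we state a corrected theorem. Its proof (Appendix~\ref{app:main}) differentiates a product of matrices once. It needs no tensor unfoldings, Kronecker products or outside results.
\item In \S\ref{sec:why} we show that the general bound cannot be lowered and that the sign condition cannot be relaxed.
\end{enumerate}

\section{Related Work}

\textbf{Layerwise Bounds on the Hessian:}
Singla and Feizi \cite{singla} bound the input Hessian of a network using a closed formula and entrywise absolute values of the weights. Roulet and Harchaoui \cite[Lemma C.4]{roulet} and Entesari et al.\ \cite{entesari} treat general compositions, and the latter avoid tensor calculus by studying how the Jacobian varies, as we do. The Hessian inequality in Theorem~\ref{thm:main}(a) is the pointwise form of these composition bounds, and we claim no novelty for it. None of these bounds is normalized by the gradient. The only argument we know for the normalized bound is that of \cite{srinivas}, which uses the unfolding inequalities of Wang et al.\ \cite{wang}. We are not aware of an earlier correction.

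\medskip\noindent
\textbf{Hessians Bounded by Gradients:}
Bounded normalized curvature is a case of the $(L_0,L_1)$-smoothness of Zhang et al.\ \cite{zhang}. Vankov et al.\ \cite{vankov} list operations that preserve this property, and Alimisis et al.\ \cite{alimisis} show that sums and affine substitutions need not. Their affine example is the closest precedent for our counterexample, since it also uses critical points with non-zero second derivative. Its outer function has unbounded slope, however, so the data-free bound of \cite{srinivas} is vacuous for it.

\medskip\noindent
\textbf{Sign Constraints in Networks:}
Constraining the signs of weights is a standard way to build monotone models \cite{sill}. Two paths with common endpoints and opposite signs are known in systems biology as an incoherent feedforward loop (see \cite{sontag}), and we borrow the word \emph{coherent} from there. The idea of bounding a derivative of the logistic loss by the preceding one, and carrying this through a positive sum, appears in Bach \cite{bach}.

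\section{Bounding Normalized Curvature Layer by Layer}

Throughout, $f=f_L\circ\dots\circ f_1$, where each $f_i:\R^{n_{i-1}}\to\R^{n_i}$ is twice continuously differentiable. Vectors carry the Euclidean norm and matrices the spectral norm.

\subsection{Normalized Curvature and the Published Bound}
\label{sec:def}

Write $\nabla g$ for the Jacobian of a map $g$, with one row per output. Put
\[
\|\nabla^2 g(x)\|=\max_{\|u\|=1}\Big\|\tfrac{d}{dt}\nabla g(x+tu)\big|_{t=0}\Big\|,
\qquad
\C_g(x)=\frac{\|\nabla^2 g(x)\|}{\|\nabla g(x)\|+\eps}.
\]
The first quantity is the maximum of the Hessian tensor over three unit vectors, which is the norm used in \cite{srinivas}. That paper takes $\eps>0$ in its definition and $\eps=0$ in its proof. We allow any fixed $\eps\ge0$, with $0/0=0$ and $h/0=\infty$ for $h>0$.

Given an input $x_0=x$, let $x_i=f_i(x_{i-1})$ and
\[
J_i=\nabla f_i(x_{i-1}),\quad a_i=\|J_i\|,\quad h_i=\|\nabla^2f_i(x_{i-1})\|,\quad
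c_i=\frac{h_i}{a_i+\eps},\quad p_i=\prod_{j<i}a_j .
\]
Thus $a_i$ and $c_i$ are the slope and the curvature of layer $i$. Let $\bar a_i$ and $\bar c_i$ be their suprema over all inputs to that layer. Theorem~1 of \cite{srinivas} is the assertion
\begin{equation}
\label{eq:claim}
\C_f(x)\ \le\ \sum_{i=1}^L n_i\,c_i\prod_{j\le i}a_j\ \le\ \sum_{i=1}^L n_i\,\bar c_i\prod_{j\le i}\bar a_j .
\end{equation}

The intended activation is the centered softplus $s(y)=\beta^{-1}\log\frac{1+e^{\beta y}}{2}$ with $\beta>0$, for which
\[
0<s'<1,\qquad s''=\beta s'(1-s'),\qquad s'(0)=\tfrac12,\qquad s''(0)=\tfrac\beta4 .
\]
A \emph{softplus network} has scalar output and alternates affine layers with coordinatewise softplus layers, the first and last layers being affine. For a softplus layer with parameter $\beta_i$ and input $y$, the proof in \cite{srinivas} takes the layer curvature to be
\[
r_i=\max_k \frac{s''(y_k)}{s'(y_k)} .
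\]
Here $a_i=\max_k s'(y_k)$ and $h_i=\max_k s''(y_k)$, so $\bar a_i=1$ and $c_i\le r_i\le\beta_i$. Moreover $\bar c_i=\beta_i$ when $\eps=0$. For an affine layer we set $r_i=\beta_i=0$. For softplus networks, the data-free conclusion of \eqref{eq:claim} is therefore
\begin{equation}
\label{eq:claimsp}
\C_f(x)\ \le\ \sum_{i=1}^L n_i\,\beta_i\prod_{j\le i}\bar a_j .
\end{equation}

\subsection{Two Obstructions to the Published Bound}
\label{sec:false}

The first obstruction is visible in one dimension.

\begin{lemma}
\label{lem:1d}
If all layers are scalar functions with non-zero derivatives, then
\[
\frac{f''}{f'}=\sum_{i=1}^L\frac{f_i''}{f_i'}\prod_{j<i}f_j' .
\]
\end{lemma}
\begin{proof}
Differentiate $\log|f'(x)|=\sum_i\log|f_i'(x_{i-1})|$ with respect to $x$.
\end{proof}

The product stops at $i-1$, whereas in \eqref{eq:claim} it runs to $i$. Indeed, for $L=1$ and $f=s$, the first inequality in \eqref{eq:claim} reads $\C_s(0)\le\frac12\C_s(0)$, which is false. This is only an indexing slip, and it does not affect \eqref{eq:claimsp}. The second obstruction is essential.

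\begin{proposition}
\label{prop:false}
Let $f_1(t)=(t,-t)/\sqrt2$, let $f_2$ be a softplus layer with parameter $\beta$, and let $f_3(y)=K(y_1+y_2)/\sqrt2$. If $K>8\sqrt2\,\eps$, then $\C_f$ exceeds every sum in \eqref{eq:claim} and \eqref{eq:claimsp} on an interval around $0$.
\end{proposition}
\begin{proof}
Only the term $i=2$ contributes to the sums, and $\bar a_1=\bar a_2=1$, so each sum is at most $2\beta$. The function $f(t)=\frac K{\sqrt2}\big[s(t/\sqrt2)+s(-t/\sqrt2)\big]$ has $f'(0)=0$ and $f''(0)=K\beta/(4\sqrt2)$. Hence $\C_f(t)\to K\beta/(4\sqrt2\,\eps)>2\beta$ as $t\to0$.
\end{proof}

The same proof applies if the products stop at $i-1$ or if $r_i$ replaces $c_i$. The violation grows without limit with $K/\eps$. For $\eps\le0.08$ we may take $K=1$, so that both linear layers are spectrally normalized as in the architecture of \cite{srinivas}. Appending the logistic loss $\log(1+e^z)$ halves $f''(0)$ and adds at most $K$ to the sums, so the bound still fails for small $\eps$.

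The invalid step is the inequality that closes Appendix~A.2 of \cite{srinivas}. When its three matrices are column vectors $u,v,w$, it says that $|\sum_ku_kv_kw_k|\le\|u\|\,|v^\top w|$. For $u=w=(1,-1)^\top$ and $v=(1,1)^\top$, this is $2\le0$.

\subsection{A Corrected Upper Bound on Curvature}
\label{sec:bound}

A valid bound must either pay for cancellation or rule it out. A \emph{path} in a softplus network runs from an input coordinate to the output along non-zero weights, through one unit of each hidden layer. Its \emph{sign} is that of the product of its weights. The network is \emph{coherent} if any two paths from the same input coordinate have the same sign. For example, networks with non-negative weights are coherent.

\begin{theorem}
\label{thm:main}
Let $x$ be any input.
\begin{enumerate}
\item[(a)] For arbitrary layers, $\|\nabla^2f(x)\|\le M:=\sum_i h_i\,p_i\prod_{j\ne i}a_j$. Equivalently, when $\|\nabla f(x)\|+\eps>0$,
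\begin{equation}
\label{eq:a}
\C_f(x)\le\sum_{i=1}^L\kappa_i\,c_i\prod_{j<i}a_j,
\qquad\text{where}\quad
\kappa_i=\frac{(a_i+\eps)\prod_{j\ne i}a_j}{\|\nabla f(x)\|+\eps}.
\end{equation}
\item[(b)] For a coherent softplus network,
\begin{equation}
\label{eq:b}
\C_f(x)\le\sum_{i=1}^L r_i\prod_{j<i}a_j\le\sum_{i=1}^L\beta_i\prod_{j\le i}\bar a_j .
\end{equation}
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, differentiates $\nabla f=J_L\cdots J_1$ along a line. Taking norms gives (a), and taking entrywise absolute values gives (b).

Part (b) is the published bound \eqref{eq:claimsp} with each width $n_i$ improved to $1$. In part (a) with $\eps=0$, every $\kappa_i$ equals $\prod_j\|J_j\|/\|J_L\cdots J_1\|$, the factor by which the gradient falls short of the product of the slopes. For $\eps>0$ and finite $\bar a_i,\bar c_i$, dropping $\|\nabla f(x)\|$ from \eqref{eq:a} gives a data-free bound for arbitrary layers:
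\begin{equation}
\label{eq:free}
\C_f(x)\le\frac1\eps\sum_{i=1}^L\bar c_i\,(\bar a_i+\eps)\prod_{j<i}\bar a_j^{\,2}\prod_{j>i}\bar a_j .
\end{equation}

\section{Why Is No Stronger Bound Possible?}
\label{sec:why}

One might hope to remove the factor $1/\eps$ from \eqref{eq:free}, or to extend \eqref{eq:b} to other sign patterns. This section rules out both. The proofs are in Appendix~\ref{app:sharp}, and Theorem~\ref{thm:main} does not depend on them.

\subsection{The General Bound Is Attained}

\begin{proposition}
\label{prop:sharp}
Fix $L\ge2$ and any widths with $n_1,\dots,n_{L-1}\ge2$. For all $a_i,h_i\ge0$ and $0\le g\le\prod_ja_j$, there is a composition with these layer slopes and Hessian norms at $x=0$ for which
\[
\|\nabla f(0)\|=g\qquad\text{and}\qquad\|\nabla^2f(0)\|=M .
\]
If $\eps>0$, we can also make every $\bar a_i$ and $\bar c_i$ arbitrarily close to $a_i$ and $c_i$.
\end{proposition}

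For such widths, \eqref{eq:a} is thus the smallest valid bound in terms of the layer slopes, the layer curvatures and the gradient norm. Taking $g=0$ shows that every valid bound that is a continuous function of the $\bar a_i$ and $\bar c_i$ is at least the right side of \eqref{eq:free}.

\subsection{Coherence Is Necessary for the Published Bound}

\begin{proposition}
\label{prop:signs}
If a softplus network is not coherent, then one can multiply its individual weights by positive numbers and change its biases so that \eqref{eq:claimsp} fails at $x=0$.
\end{proposition}

Together with Theorem~\ref{thm:main}(b), this gives a dichotomy: \eqref{eq:claimsp} holds for all softplus networks with a given pattern of weight signs if and only if that pattern is coherent.

\section{Discussion}

The layerwise bound of \cite{srinivas} fails because gradients can cancel. Once cancellation is accounted for, the product rule is all that is needed. The curvatures reported in \cite{srinivas} were measured directly, and our results do not contradict those experiments. The regularizer proposed there also keeps a rigorous meaning. Consider a chain of softplus layers, linear layers of norm one, and affine normalization layers with slopes at most $\gamma_j$, where $\gamma_j\ge1$. Theorem~\ref{thm:main}(a) gives $\|\nabla^2f\|\le\frac14\big(\prod_j\gamma_j\big)^2\sum_i\beta_i$, so penalizing the $\beta_i$ and $\gamma_j$ controls the unnormalized Hessian everywhere.

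The main limitation is that coherence forces monotonicity in each input, which one does not expect of an image classifier. Our results also concern the worst case. They leave open why the normalized curvature of trained networks is moderate at typical data points.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Move the input along $x+tu$ with $\|u\|=1$, and let a dot denote $d/dt$ at $t=0$. Write $J=\nabla f=J_L\cdots J_1$. The chain rule and the product rule give
\begin{equation}
\label{eq:product}
\|\dot x_{i-1}\|=\|J_{i-1}\cdots J_1u\|\le p_i,
\qquad
\dot J=\sum_{i=1}^L J_L\cdots J_{i+1}\,\dot J_i\,J_{i-1}\cdots J_1 .
\end{equation}

\paragraph{(a)} By the definition of $h_i$, we have $\|\dot J_i\|\le h_i\|\dot x_{i-1}\|\le h_ip_i$. Taking norms in \eqref{eq:product} gives $\|\dot J\|\le M$, and maximizing over $u$ gives $\|\nabla^2f(x)\|\le M$. For \eqref{eq:a}, substitute $h_i=c_i(a_i+\eps)$ and divide by $\|J\|+\eps$.

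\paragraph{(b)} Apply $|\cdot|$ and $\le$ to matrices entrywise. A softplus layer with input $y=x_{i-1}$ has $J_i=\operatorname{diag}(s'(y_k))$ and $\dot J_i=\operatorname{diag}(s''(y_k)\dot y_k)$, where $|\dot y_k|\le p_i$. An affine layer has $\dot J_i=0$. In both cases $|\dot J_i|\le r_ip_i|J_i|$, so \eqref{eq:product} gives
\[
|\dot J|\ \le\ \Big(\sum_ir_ip_i\Big)\,|J_L|\cdots|J_1|\ =\ \Big(\sum_ir_ip_i\Big)\,|J| .
\]
The equality is where coherence enters. The $k$th entry of $J$ is a sum, over paths from input $k$, of products of weights and positive slopes, and these products all have one sign.

Taking Euclidean norms of these row vectors and maximizing over $u$ gives $\|\nabla^2f(x)\|\le(\sum_ir_ip_i)\|\nabla f(x)\|$, and hence the first inequality in \eqref{eq:b}. The second holds because $r_i\le\beta_i$, $a_j\le\bar a_j$, and $\bar a_i=1$ whenever $\beta_i\ne0$. \qed

\section{Proofs of Optimality}
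\label{app:sharp}

\subsection{The General Bound Is Attained}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
It suffices to treat the widths $1,2,\dots,2,1$, since we can pad with unused coordinates. Choose unit vectors $v,w\in\R^2$ with $(w^\top v)\prod_ja_j=g$. For $\delta>0$ let $q(z)=\delta^2(1-\cos(z/\delta))$, so that $q(z)=z^2/2+o(z^2)$, $|q'|\le\delta$ and $|q''|\le1$. Define, for $1<i<L$,
\[
f_1(t)=a_1t\,v+h_1q(t)\,w,\qquad
f_i(y)=a_iy+h_iq(v^\top y)\,w,\qquad
f_L(y)=a_Lw^\top y+h_Lq(v^\top y).
\]
Each layer sends the origin to the origin, and has slope $a_i$ and Hessian norm $h_i$ there. Set $M_0=0$ and $M_i=a_iM_{i-1}+h_ip_i^2$, so that $M_L=M$. On input $t$, induction gives
\[
x_i=p_{i+1}t\,v+\tfrac12M_it^2\,w+o(t^2)\qquad(1\le i<L).
\]
Applying $f_L$ yields $f(t)=gt+\frac12Mt^2+o(t^2)$, which proves the first claim.

At every input, layer $i$ has Hessian norm at most $h_i$ and slope within $\delta h_i$ of $a_i$. For $\eps>0$ it follows that $\bar a_i\to a_i$ and $\bar c_i\to c_i$ as $\delta\to0$.
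\end{proof}

\subsection{Coherence Is Necessary}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
Among pairs of paths with a common input and opposite signs, choose a pair $\pi,\pi'$ that differs in the fewest hidden layers. These layers are consecutive. Otherwise the paths share a unit between two layers in which they differ. The path that follows $\pi$ to this unit and $\pi'$ afterwards would then be opposite in sign to one of the two, and would differ from it in fewer layers. So the union of $\pi$ and $\pi'$ contains no third path.

Pick a hidden unit $\nu$ on $\pi$ but not on $\pi'$, and let $\beta$ be its parameter. For now, set all weights outside the union to zero. Keeping the signs, give the weight of $\pi$ leaving $\nu$ magnitude $2$ and the other weights of the union magnitude $1$. Then multiply the last layer by $K>0$. Choose the biases, layer by layer, so that at $x=0$ the unit $\nu$ receives $0$ and every other hidden unit receives $T$. The right side $B$ of \eqref{eq:claimsp} depends on neither $K$ nor $T$.

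As $T\to\infty$, we have $s'(T)\to1$ and $s''(T)\to0$. The first two derivatives of $f$ at $0$ are polynomials in the weights and the values of $s'$ and $s''$ at the units. They therefore converge to those of the network in which all hidden units except $\nu$ are affine with slope one. Up to an additive constant, that network computes $\pm K(2s(z)-z)$, where $z$ is the common input coordinate or its negative. Hence
\[
\|\nabla f(0)\|\to0,\qquad\|\nabla^2f(0)\|\to K\beta/2 .
\]
Choose $K$ with $K\beta/2>B\eps$, and then $T$ so large that $\|\nabla^2f(0)\|>B\,(\|\nabla f(0)\|+\eps)$. Both sides are continuous in the weights. The strict inequality therefore persists when the deleted weights are restored with their original signs and sufficiently small magnitudes.
\end{proof}

\end{document}
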